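# Limits of Relaxation in Block Cimmino and Gradient Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear equations with condition number $\kappa$, suitable relaxation parameters bring Richardson's iteration to relative error $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. We prove that this rate is unattainable for the gradient method on smooth strongly convex functions. It is also unattainable for Cimmino's method on two blocks of linear inequalities with no common solution. In both cases, for large $\kappa$ and in high dimension, there is an instance on which every sequence of nonnegative parameters needs $\Omega(\kappa^{1/2+\delta}\log(1/\varepsilon))$ steps, where $\delta>0$ is a small absolute constant. The instance is fixed first, so the parameters may be adaptive, random, or chosen with full knowledge of the problem.

## 1. INTRODUCTION

Cimmino's method [7] moves each iterate to a centroid of its reflections in given hyperplanes. Censor and Elfving [5] extended it to inequalities and embedded it in a Richardson-type scheme, whose relaxation parameter may depend on the inequalities currently violated. They left aside systems without a solution. With fixed masses and moderate parameters, the method then converges to a weighted least-squares solution [8, 9]; see the survey [6].

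For equations, the freedom to choose the parameters is valuable. Young [17] showed that reciprocals of Chebyshev nodes reduce the number of steps from order $\kappa$ to order $\sqrt\kappa$. For inequalities, and for smooth convex minimization, order $\sqrt\kappa$ is reached by adding momentum [13, 15]. We ask whether relaxation alone can reach it.

We give two negative answers. First, we construct a smooth strongly convex function on which no nonnegative step sizes attain the order $\sqrt\kappa$. Secondly, we transfer the example to Cimmino's method for an inconsistent system of linear inequalities divided into two blocks.

Relaxation does help beyond quadratics. Grimmer [11] proved that long steps improve the gradient method, and the silver step sizes of Altschuler and Parrilo [1] need only $O(\kappa^{0.7865}\log(1/\varepsilon))$ steps. The same authors showed that random steps attain the Chebyshev rate asymptotically on separable convex functions [2].

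Lower bounds beyond that of Nemirovski and Yudin [14] are known for schedules fixed in advance; see Ma and Chen [12]. They have much better exponents than ours. There, however, the hard function is built from the schedule, so line searches, the rule of Barzilai and Borwein [4], and random steps are not covered. To our knowledge, the order $\sqrt\kappa$ had not been excluded for such rules. A related result for the heavy-ball method with constant parameters is in [10].

Three known ideas enter the proof. Successive gradients receive new orthogonal directions, as in [14]. The function is prescribed on a subset and then extended by convex interpolation [3, 16]. A logarithmic potential is averaged over curvatures, as in [2]. The new ingredient is a fixed convex function that responds to all step sequences nearly as if it had a *nonreal* eigenvalue.

We do not evaluate $\delta$, which our proof makes very small. The theorem on inequalities does not cover consistent systems, or blocks consisting of single half spaces.

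## 2. A BLOCK CIMMINO ALGORITHM FOR LINEAR INEQUALITIES

Let a system in $\mathbb R^n$ be divided into two blocks, with nonempty solution sets

$$L_1=\{x\mid A_1x\le b_1\},\qquad L_2=\{x\mid A_2x\le b_2\}.$$

Denote the orthogonal projections onto these sets by $P_1$ and $P_2$.

**ALGORITHM 1.** Given $x^0\in\mathbb R^n$ and parameters $\alpha_k\ge0$, put

$$x^{k+1}=x^k+\alpha_k\left(\tfrac12P_1x^k+\tfrac12P_2x^k-x^k\right).$$

The choice $\alpha_k=2$ gives the centroid of the two reflections. The least-squares solutions are the minimizers of

$$\Phi(x)=\tfrac14d(x,L_1)^2+\tfrac14d(x,L_2)^2,$$

a convex function with 1-Lipschitz gradient. We say that the system has *condition number at most $\kappa$* if, for some $x^*$,

$$\Phi(x)\ge\Phi(x^*)+\frac{\|x-x^*\|^2}{2\kappa}\qquad\text{for all }x. \tag{1}$$

If both blocks consist of equations, Chebyshev parameters reach relative error $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. For arbitrary blocks, Nesterov's method with restarts needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ pairs of projections [13].

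**THEOREM 1.** *There are absolute constants $\delta,C,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and $N\ge1$, there are a dimension $n$, an inconsistent two-block system in $\mathbb R^n$ satisfying (1), and a point $x^0\ne x^*$, such that for all $\alpha_0,\dots,\alpha_{N-1}\ge0$ Algorithm 1 gives*

$$\|x^N-x^*\|\ge\tfrac12\exp\left(-CN\kappa^{-1/2-\delta}\right)\|x^0-x^*\|.$$

Since zero parameters are allowed, the same bound holds for the earlier iterates. Thus relative error $\varepsilon\le1/4$ requires $\Omega(\kappa^{1/2+\delta}\log(1/\varepsilon))$ steps in the worst case.

## 3. THE GRADIENT ALGORITHM

Algorithm 1 is the case $f=\Phi$ of the following Richardson-type scheme.

**ALGORITHM 2.** Given $x^0$ and parameters $\alpha_k\ge0$, put

$$x^{k+1}=x^k-\alpha_k\nabla f(x^k).$$

**THEOREM 2.** *There are absolute constants $\delta,C,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and $N\ge1$, there are a $(1/\kappa)$-strongly convex function $f$ on a separable Hilbert space, with 1-Lipschitz gradient and minimum $f(0)=0$, and a unit vector $x^0$, such that for all $\alpha_0,\dots,\alpha_{N-1}\ge0$ Algorithm 2 gives*

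$$\|x^N\|\ge\exp\left(-CN\kappa^{-1/2-\delta}\right). \tag{2}$$

At the cost of a factor $\frac12$ in (2), the space can be taken finite-dimensional; see Section 7.

Choosing $\kappa=N^{2/(1+2\delta)}$ for large $N$ gives $f(x^N)\ge cN^{-2/(1+2\delta)}$, with $c>0$ absolute. Hence Nesterov's rate $N^{-2}$ for smooth convex functions is also out of reach of nonnegative step sizes.

We use the following extension theorem of Azagra and Mudarra [3].

**THEOREM 3.** *Let $S$ be any subset of a Hilbert space. Let scalars $v(x)$ and vectors $g(x)$, for $x\in S$, satisfy*

$$v(x')-v(x)-\langle g(x),x'-x\rangle\ge\frac{\|g(x')-g(x)\|^2}{2M}\qquad(x,x'\in S).$$

*Then some convex function on the whole space, with $M$-Lipschitz gradient, has values $v$ and gradients $g$ on $S$.*

## 4. A PERTURBED QUADRATIC

Suppose that the gradient at $x$ were $x+\eta\|x\|e$, with $e$ a unit vector orthogonal to $x$. A step with parameter $h$ would then multiply the norm by

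$$q(h)=\sqrt{(1-h)^2+\eta^2h^2}=|1-h(1-i\eta)|.$$

We shall arrange this approximately at the points that the iteration can reach.

In Sections 4 and 5, $\eta>0$ is sufficiently small, $\tau=\sqrt\eta$, and $\gamma=1/50$. The letters $C,c$ denote positive absolute constants, independent of $\eta$. We write $\hat x=x/\|x\|$ and use the elementary inequality

$$\|x-y\|\ge\tfrac12\|y\|\,\|\hat x-\hat y\|. \tag{3}$$

Let $\mathcal H=\mathbb R\oplus V_0\oplus V_1\oplus\cdots$, where each $V_j$ is a copy of $L^2(\mathbb R)$, and let $x^0=(1,0,0,\dots)$. Fix a smooth function $\varphi\ge0$ supported in $(-\frac12,\frac12)$, with $\int\varphi^2=1$. Define $e_j(s)\in V_j$ to be the function

$$r\mapsto\tau^{-1/2}\varphi\bigl((r-s)/\tau\bigr).$$

These are nonnegative unit vectors, and $e_j(s)\perp e_j(s')$ when $|s-s'|\ge\tau$. Their derivatives in $s$ satisfy $\|\dot e_j\|\le C/\tau$ and $\|\ddot e_j\|\le C/\tau^2$. Put

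$$f_j(x)=\tfrac12\|x\|^2+\eta\|x\|\,\langle e_j(\log\|x\|),x\rangle.$$

A *state* is a pair $(x,j)$ with $x\ne0$. We call $j$ its *stage* and $\ell=\log\|x\|$ its *level*. With a state we associate

$$\rho=\|x\|,\qquad e=e_j(\ell),\qquad \omega=-\langle e,\hat x\rangle,\qquad a=1+\eta\langle e+\dot e_j(\ell),\hat x\rangle.$$

Then $g=\nabla f_j(x)=ax+\eta\rho e$. A step with parameter $h\ge0$ leads to

$$x^+=x-hg=(1-t)x-t\nu\rho e,\qquad t=ha,\quad\nu=\eta/a. \tag{4}$$

Fix 1-Lipschitz *threshold functions* $\theta_j:\mathbb R\to[1,2]$.

**DEFINITION 1.** The step (4) is

- *gentle* if $1-t\ge\theta_j(\ell)\eta$, and the new state is then $(x^+,j)$;
- *sharp* if $1-t\le(\theta_j(\ell)-\gamma)\eta$, and the new state is then $(x^+,j+1)$;
- *forbidden* otherwise.

A state is *reachable* if a finite path of gentle and sharp steps leads to it from $(x^0,0)$. The first point of such a path in a given stage is an *entry point* of that stage.

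Quantities belonging to the $m$th state $x^m$ of a path carry the subscript $m$. The vector $e$ of that state is written $e^m$.

**LEMMA 1.** *Along any path, a reachable state $(x,j)$ has the form*

$$x=y-\sum_m\zeta_me_j(\ell_m),\qquad\zeta_m\ge0,\quad\ell_m\ge\ell. \tag{5}$$

*Here $y\in\mathbb R\oplus V_0\oplus\dots\oplus V_{j-1}$ is a positive multiple of the entry point, and the sum is over the preceding steps of stage $j$. Moreover,*

$$\sum_{\ell_m\le\ell+4\tau}\zeta_m\le C\eta\tau\rho,\qquad0\le\omega\le C\eta\tau,\qquad|a-1|\le C\eta^2. \tag{6}$$

*Every step from this state satisfies*

$$(\rho^+/\rho)^2\ge(1-t)^2+(1-C\tau)t^2\nu^2, \tag{7}$$

*where the factor $1-C\tau$ can be omitted if $t\le1$. For an absolute constant $C_1$, it also satisfies*

$$\rho^+/\rho\ge q(h)-C_1\eta^2h>0. \tag{8}$$

*Proof.* We use induction along the path. At earlier states, (6) gives $\eta/2\le\nu\le2\eta$. A gentle step therefore has

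$$\rho^+\le(1-t+t\nu)\rho\le(1-t/2)\rho.$$

It creates the coefficient $t\nu\rho\le4\eta(\rho-\rho^+)$ and multiplies the older coefficients by $1-t\in(0,1]$. This proves (5). By telescoping, the sum in (6) is at most $4\eta\rho(\exp(4\tau)-1)$.

Only terms with $\ell_m<s+\tau$ meet the support of $e_j(s)$. Hence, for $s\le\ell+2\tau$,

$$-C\eta\tau\le\langle e_j(s),\hat x\rangle\le0,\qquad|\langle\dot e_j(s),\hat x\rangle|\le C\eta,\qquad|\langle\ddot e_j(s),\hat x\rangle|\le C\eta/\tau. \tag{9}$$

The rest of (6) follows. Its constants do not depend on the induction.

By (4),

$$(\rho^+/\rho)^2=(1-t)^2+t^2\nu^2+2t(1-t)\nu\omega,$$

which gives (7).

Finally, $e$ is within $2\omega$ of a unit vector $\tilde e\perp x$. Thus $x^+$ is within $h\rho(2\eta\omega+|a-1|)$ of $(1-h)x-h\eta\rho\tilde e$, whose norm is $q(h)\rho$. This gives (8), positivity following from $q(0)=1$ and $q(h)\ge\eta h$. ∎

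In particular, $|1-t|\rho\le\rho^+$ for every step.

**LEMMA 2.** *Let a sharp step lead from a reachable state $(u,j)$ of level $\ell$ to $y$. Then*

$$\langle e_j(\ell),\hat y\rangle\le-\eta/2,\qquad\langle e_j(s),\hat y\rangle\le C\eta\tau\quad(s\le\ell).$$

*Any two entry points $y_1,y_2$ of the same stage satisfy $\|\hat y_1+\hat y_2\|\ge\eta/3$.*

*Proof.* A sharp step has $t\ge1/2$. Therefore $\|y\|\le t\rho(1+\nu)$, while $\langle e_j(\ell),y\rangle\le-t\rho(\nu-\omega)$. This proves the first inequality. The second follows from (4), (9), and $|1-t|\rho\le\|y\|$.

The last assertion is trivial in stage 0. In stage $j+1$, take the inner product of $\hat y_1+\hat y_2$ with $e_j(s)$, where $s$ is the lower of the two levels from which the sharp steps were made. ∎

The forbidden steps were removed in order to keep the stages apart.

**LEMMA 3.** *Reachable states $(x,j)$ and $(x',j')$ with $j<j'$ satisfy*

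$$\|x-x'\|\ge c\eta\max(\|x\|,\|x'\|).$$

*Proof.* Write $x'=y+v$ as in (5), with $v\in V_{j'}$ orthogonal to both $x$ and $y$. By (3), it suffices to show that $\|\hat x-\hat y\|\ge c\eta$.

Let $(u,j'-1)$ be the state from which stage $j'$ was entered. In this proof, $\ell,e,t,\nu$ refer to that state and step. If $j<j'-1$, then $x\perp e$ and Lemma 2 applies. So let $j=j'-1$, and put $\theta=\theta_j(\ell)$.

*Case 1: $t\le1+\eta/2$.* Put $\xi=(1-t)/\eta$ and $\chi(\xi)=(1+\xi^2)^{-1/2}$. Then $|\xi|\le\theta-\gamma$, and $y$ is a positive multiple of $\xi\hat u-(1+O(\eta))e$. Thus

$$-\langle e,\hat y\rangle\ge\chi(\theta-\gamma)-C\eta.$$

Now use the representation (5) of $x$. The number $-\langle e,x\rangle$ is at most the sum of the $\zeta_m$ with $|\ell_m-\ell|<\tau$. If there are such steps, let $i$ be the last.

Immediately after step $i$, the earlier of these coefficients total at most $C\eta\tau\rho_{i+1}$, by (6). Step $i$ is gentle, so $1-t_i\ge(\theta-\tau)\eta$. By (7), its own coefficient satisfies

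$$t_i\nu_i\rho_i\le(\chi(\theta)+C\tau)\rho_{i+1}.$$

Later steps do not increase the ratio of a coefficient to the norm. Therefore $-\langle e,\hat x\rangle\le\chi(\theta)+C\tau$. Since $\chi(\theta-\gamma)-\chi(\theta)\ge c$, we get $\|\hat x-\hat y\|\ge c-C\tau$, which is more than we need.

*Case 2: $t>1+\eta/2$.* Here $\hat y=-\sigma\hat u-\sigma'e$, with $\sigma'>0$ and

$$\sigma\ge\frac{t-1}{t-1+t\nu}\ge\frac16.$$

Following (5), write $\hat u=p+w$ and $\hat x=p'+w'$. The vectors $p,p'$ are positive multiples of entry points of stage $j$, and $w,w'\in V_j$ are nonpositive functions.

Suppose that $\|w\|\ge1/2$. By (6), the restriction of $w$ to the support of $e$ has norm at most $C\eta\tau$. Off that support, the $V_j$-component of $\hat x-\hat y$ is $w'+\sigma w$, in which there is no cancellation. Hence $\|\hat x-\hat y\|\ge c$.

Otherwise $\|p\|\ge1/2$. Then (3) and Lemma 2 give

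$$\|\hat x-\hat y\|\ge\|p'+\sigma p\|\ge c\eta.\qquad∎$$

For a step with $t\ne1$, define its *dilution* by

$$d=\log\frac{\rho^+}{|1-t|\rho}\ge0.$$

It measures how much the weight of the old point in the new one has fallen.

**LEMMA 4.** *Dilutions satisfy the following bounds.*

(a) *A sharp step has $d\ge\frac12\eta^2(1-C\tau)$. If also $t\le\tau^{-1/2}$, then $d\ge\frac12\eta^2(1+\sqrt\tau)$.*

(b) *Consecutive gentle steps that lower the level by $\Delta\ge1$ have total dilution at least $\frac12\log(1+c\eta^2\tau\Delta)$.*

*Proof.* By (6) and (7),

$$\exp(2d)\ge1+(1-C\tau)\eta^2\frac{t^2}{(1-t)^2}.$$

For a sharp step, $t/|1-t|\ge1$. This ratio is at least $1+\sqrt\tau$ if $t\le\tau^{-1/2}$. Part (a) follows.

For (b), let the steps lead from $x^p$ to $x^r$, and put $\Pi_m=\prod_{p\le i<m}(1-t_i)$. Then

$$\frac{x^r}{\Pi_r\rho_p}=\hat x^p-v,\qquad v=\sum_{p\le m<r}\frac{t_m\nu_m}{1-t_m}\,\frac{\rho_m}{\Pi_m\rho_p}\,e^m.$$

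We have $\rho_m\ge\Pi_m\rho_p$ and

$$\frac{t_m}{1-t_m}\ge-\log(1-t_m)\ge\ell_m-\ell_{m+1}.$$

So the coefficients of $v$ sum to at least $\eta\Delta/2$, and $\int v\ge c\eta\sqrt\tau\,\Delta$.

The function $v$ is supported in an interval of length $\Delta+\tau\le2\Delta$. The Cauchy–Schwarz inequality gives $\|v\|^2\ge c\eta^2\tau\Delta$. Also $\langle\hat x^p,v\rangle\le0$, by (5). The total dilution is therefore

$$\log\|\hat x^p-v\|\ge\tfrac12\log(1+\|v\|^2).\qquad∎$$

## 5. CONVEXITY

By Lemma 3, a reachable point determines its stage. We now show that the values and gradients of the $f_j$ at all reachable points belong to a single convex function.

**PROPOSITION 1.** *There is $M$, depending only on $\eta$, with the following property. For any threshold functions there is a $\tau$-strongly convex function $F_\theta$ on $\mathcal H$, with $M$-Lipschitz gradient and minimum $F_\theta(0)=0$, such that $\nabla F_\theta(x)=\nabla f_j(x)$ at every reachable state $(x,j)$.*

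*Proof.* Adjoin the origin to the reachable points, with value 0 and gradient 0. For two points $x,x'$ of this set, put $z=x'-x$. Primes mark the quantities belonging to $x'$. We claim that

$$\mathcal B:=f_{j'}(x')-f_j(x)-\langle g,z\rangle\ge\tau\|z\|^2,\qquad\|g'-g\|\le C\|z\|. \tag{11}$$

Given the claim, subtract $\frac\tau2\|x\|^2$ from the data, apply Theorem 3 with constant $(C+1)^2/\tau$, and add the quadratic back. This proves the proposition.

For $x=0$, (11) follows from (6). For $x\ne0$, direct calculation gives

$$\mathcal B=Q-\eta\omega'\rho'^2-(a-1)\langle x,z\rangle,\qquad Q=\tfrac12\|z\|^2-\eta\rho\langle e,x'\rangle, \tag{12}$$

where $\omega'=0$ if $x'=0$. Note also that $\|g-x\|\le2\eta\rho$. The second inequality in (11) therefore holds whenever $\|z\|\ge c\eta\max(\rho,\rho')$, as it does in Cases 1 and 3 below.

*Case 1: $\|z\|\ge4\eta\rho$.* Since $\langle e,x\rangle\le0$, we have $\langle e,x'\rangle\le\|z\|$, and so $Q\ge\frac14\|z\|^2$. Since $\rho,\rho'\le\|z\|/\eta$, the other terms in (12) are $O(\tau\|z\|^2)$. Thus (11) holds.

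*Case 2: $\|z\|<4\eta\rho$ and $j'=j$.* Put $B(r)=re_j(\log r)$, so that

$$f_j(x)=\tfrac12\|x\|^2+\eta\langle B(\|x\|),x\rangle.$$

Let $\tilde x$ lie between $x$ and $x'$, and put $r=\|\tilde x\|$. For a unit vector $u$, put $u_r=\langle\tilde x,u\rangle/r$. The second derivative of the perturbation at $\tilde x$ in the direction $u$ is

$$\eta\left[2\langle B',u\rangle u_r+\langle B'',\tilde x\rangle u_r^2+\langle B',\tilde x\rangle\frac{1-u_r^2}{r}\right].$$

Here $\|B'\|\le C/\tau$ and $\|B''\|\le C/(\tau^2r)$. By (9) and $\|\tilde x-x\|\le4\eta\rho$,

$$|\langle B'',\tilde x\rangle|\le C\eta/\tau^2,\qquad|\langle B',\tilde x\rangle|\le C\eta\rho/\tau.$$

The Hessian of $f_j$ on the segment is thus within $C\tau$ of the identity, and (11) follows.

*Case 3: $\|z\|<4\eta\rho$ and $j'\ne j$.* Now $\rho'=(1+O(\eta))\rho$. The last two terms of $\mathcal B$ in (12), and also $\tau\|z\|^2$, are $O(\eta^2\tau\rho^2)$. It suffices to prove

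$$Q\ge c\eta^2\tau\log(1/\eta)\,\rho^2. \tag{13}$$

If $\langle e,x'\rangle\le C\eta\tau\rho$, Lemma 3 gives $Q\ge c\eta^2\rho^2$, which implies (13). This covers $j'<j$, where $e\perp x'$.

Let $j'>j$, and take a path $x^0,\dots,x^k=x'$. If it has no step from a state of stage $j$ and level within distance less than $\tau$ of $\ell$, then again $e\perp x'$. Otherwise let $i$ be the last such step.

For $i<m<k$, the state $x^m$ has either a later stage or a level at most $\ell-\tau$. By (5), $e^m$ is orthogonal to both $x$ and $e$. Consequently

$$x'=\Pi x^{i+1}+v,\qquad\Pi=\prod_{i<m<k}(1-t_m),\qquad v\perp x,\quad v\perp e,$$

and $|\Pi|\rho_{i+1}\le\rho'$.

By (4) and (9), $\langle e,x^{i+1}\rangle\le C\eta\tau\rho_{i+1}$. So if $\Pi\ge0$, we are in the situation already settled.

Suppose that $\Pi<0$. Let $D$ be the total dilution of the steps $i<m<k$, so that $|\Pi|\rho_{i+1}=\rho'\exp(-D)$. Put $\bar x=x+\eta\rho e$. Since $\omega\ge0$, we have $\|\bar x\|\le\rho\sqrt{1+\eta^2}$. Hence

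$$Q=\tfrac12(\rho^2+\rho'^2)-\Pi\langle\bar x,x^{i+1}\rangle\ge\rho\rho'\left(1-\sqrt{1+\eta^2}\,\exp(-D)\,\Gamma\right), \tag{14}$$

where $\Gamma\le1$ is the absolute cosine of the angle between $\bar x$ and $x^{i+1}$. Thus (13) holds if

$$D\ge\tfrac12\eta^2+c\eta^2\tau\log(1/\eta). \tag{15}$$

Because $\Pi<0$, at least one of the steps $i<m<k$ is sharp. If two are sharp, or if a sharp one has $t_m\le\tau^{-1/2}$, then Lemma 4(a) gives (15).

It remains to treat exactly one sharp step, with $t_m>\tau^{-1/2}$. This step multiplies the norm by at least $\tau^{-1/2}-1$. On the other hand $\rho'\le2\rho_i$, so the norm must come down somewhere else. There are two possibilities.

First suppose that $\rho_{i+1}>\rho_i/10$. Then $\rho'\le20\rho_{i+1}$, and the gentle steps after step $i$ lower the level by at least $\frac14\log(1/\eta)-C$. They form at most two runs, one of which lowers it by at least $\frac1{10}\log(1/\eta)$. The two parts of Lemma 4 give

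$$D\ge\tfrac12\eta^2-C\eta^2\tau+c\eta^2\tau\log(1/\eta),$$

and (15) follows for small $\eta$.

Now suppose that $\rho_{i+1}\le\rho_i/10$. Then $|1-t_i|\le1/10$, and

$$-\langle e^i,x^{i+1}\rangle=\rho_i\bigl(t_i\nu_i+(1-t_i)\omega_i\bigr)\ge0.8\,\eta\rho_i\ge8\eta\rho_{i+1}.$$

By (9), however, $|\langle e^i,\bar x\rangle|\le2\eta\|\bar x\|$. The unit vector along $\bar x$ is therefore at distance at least $6\eta$ from both $\pm\hat x^{i+1}$. Thus $\Gamma\le1-18\eta^2$, and (14) gives (13). ∎

## 6. SLOW CONVERGENCE

The function $F_\theta$ controls the iteration only until a forbidden step occurs. We make such steps unlikely by randomizing the thresholds, and then place all the resulting functions side by side.

Fix $N$ and an integer $T>N\log(1/\eta)+2$. For each $j<N$, choose $\theta_j(0),\dots,\theta_j(T-1)$ from the 50 numbers $1+\gamma,1+2\gamma,\dots,2$. Extend $\theta_j$ with period $T$, and linearly between consecutive integers. For $j\ge N$, put $\theta_j\equiv1$. Let $\Theta$ be the finite set of all these choices.

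Define

$$\psi(h)=\frac h{q(h)},\qquad\Lambda(h)=\log q(h)-2C_1\eta^2\psi(h)-22\gamma\eta^2\psi(h)^2. \tag{16}$$

**PROPOSITION 2.** *Let $h_0,\dots,h_{N-1}\ge0$. Let $x_\theta^N$ be the result of Algorithm 2 for $F_\theta$, started at $x^0$ with these parameters. Then*

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\|x_\theta^N\|^2\ge\exp\Bigl(2\sum_{k<N}\Lambda(h_k)\Bigr).$$

*Proof.* Choose $\theta\in\Theta$ uniformly at random, and follow the path (4) until a step is forbidden. By Proposition 1, this path agrees with Algorithm 2.

Call a step *critical* if $\eta/2<1-t<2\eta$. Any other step is gentle or sharp regardless of the thresholds. A critical step has $|1-h|\le3\eta$. We reveal threshold values only at critical steps, and only at the two integers adjacent to the current level.

These two values have not been revealed before. Indeed, each earlier critical step of the same stage was gentle and multiplied the norm by at most $4\eta$. It therefore lowered the level by at least 3. Also, a gentle step lowers the level by at most $\log(1/\eta)$, so periodicity causes no coincidence.

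One of the two new values has weight at least $1/2$ in $\theta_j(\ell)$. Given the other, the step is forbidden only if this value lies in a certain open interval of length at most $2\gamma$. The conditional probability of this is at most $2\gamma$.

Thus no step is forbidden with probability at least $(1-2\gamma)^J$, where $J$ is the number of $k$ with $|1-h_k|\le3\eta$. For those $k$ we have $\psi(h_k)^{-2}\le11\eta^2$, whence

$$\tfrac12\log(1-2\gamma)\ge-2\gamma\ge-22\gamma\eta^2\psi(h_k)^2.$$

When no step is forbidden, (8) and $\psi\le1/\eta$ give

$$\log\|x_\theta^N\|\ge\sum_{k<N}\bigl(\log q(h_k)-2C_1\eta^2\psi(h_k)\bigr).$$

The two estimates together prove the assertion. ∎

The following lemma, proved in the Appendix, converts the perturbation into a gain in the exponent.

**LEMMA 5.** *For every sufficiently small $\eta$, there are $\delta>0$ and $C_2$ with the following property. For each $K\ge1$, there are finitely many $\lambda_i\in[1/K,1]$ and weights $w_i>0$ of sum 1 such that*

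$$\sum_iw_i\Lambda(\alpha\lambda_i)\ge-C_2K^{-1/2-\delta}\qquad\text{for all }\alpha\ge0.$$

*Proof of Theorem 2.* Fix $\eta$ small enough for all the preceding statements. Then $\tau,M,\delta,C_2$ are absolute constants. For $\kappa\ge M/\tau$, apply Lemma 5 with $K=\kappa\tau/M$, and put $s_i=(w_i/|\Theta|)^{1/2}$.

On the orthogonal sum of copies of $\mathcal H$, indexed by the pairs $(i,\theta)$, define

$$f(x)=\frac1M\sum_{i,\theta}\lambda_is_i^2F_\theta(x_{i\theta}/s_i).$$

This function is $(1/\kappa)$-strongly convex, has 1-Lipschitz gradient, and has minimum $f(0)=0$. Start from the unit vector with components $s_ix^0$.

The component $x_{i\theta}/s_i$ follows Algorithm 2 for $F_\theta$ with parameters $\alpha_k\lambda_i/M$. By Proposition 2, Jensen's inequality, and Lemma 5,

$$
\begin{aligned}
\|x^N\|^2&\ge\sum_iw_i\exp\Bigl(2\sum_k\Lambda(\alpha_k\lambda_i/M)\Bigr)\\
&\ge\exp\Bigl(2\sum_k\sum_iw_i\Lambda(\alpha_k\lambda_i/M)\Bigr)\\
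&\ge\exp\left(-2C_2NK^{-1/2-\delta}\right).
\end{aligned}
$$

This is (2). ∎

One can also take the orthogonal sum of these examples over all $N$, scaling the $N$th starting point by $1/(N+1)$. This gives a single function for which (2), divided by $N+1$, holds for all $N$ at once. The obstruction therefore also applies to asymptotic rates in Hilbert space.

## 7. THE BLOCK ALGORITHM AS A SPECIAL CASE

We now imitate Algorithm 2 by projections onto two polyhedra.

*Proof of Theorem 1.* Take the function of Theorem 2 for $\kappa/8$ and divide it by 2, which only rescales the parameters. The resulting $f$ has $\frac12$-Lipschitz gradient and satisfies $f(x)\ge\frac\mu2\|x\|^2$, with $\mu=4/\kappa$.

*Step 1: excluding very large parameters.* Choose distinct $\lambda_0,\dots,\lambda_N\in[\frac14,\frac12]$. In variables $v,w\in\mathbb R^{N+1}$, let $Z_\pm$ be the two subspaces

$$\sqrt{1-\lambda_i}\,w_i=\pm\sqrt{\lambda_i}\,v_i\qquad(0\le i\le N).$$

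Their contribution to $\Phi$ is

$$\tfrac12\sum_i\bigl(\lambda_iv_i^2+(1-\lambda_i)w_i^2\bigr).$$

Start from $v_i=(N+1)^{-1/2}$ and $w=0$. After $N$ steps, $v_i$ has been multiplied by $p(\lambda_i)$, where $p(\lambda)=\prod_k(1-\alpha_k\lambda)$.

If $\|v^N\|<1$, this polynomial of degree at most $N$ is bounded by $\sqrt{N+1}$ at $N+1$ fixed points. Hence $\sum_k\alpha_k=|p'(0)|\le B$, where $B$ depends only on $N$.

Let $X$ be the compact set of all iterates $x^0,\dots,x^N$ of Algorithm 2 for $f$ with parameters in $[0,B]$.

*Step 2: an epigraph.* With stars denoting convex conjugates, put $G=(f^*-\frac12\|\cdot\|^2)^*$. Since $f^*$ is 2-strongly convex, $G$ is finite, continuous and convex. Moreover,

$$f(x)=\min_u\left\{G(u)+\tfrac12\|x-u\|^2\right\},$$

with the minimum attained at $u=x-\nabla f(x)$. In particular, $G\ge f$ and $G(0)=0$.

For $R>0$, let

$$E_R=\{(u,s)\mid s\ge R+G(u)/R\}.$$

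The first component $u_R$ of the projection of $(x,0)$ onto $E_R$ minimizes

$$\tfrac12\|x-u\|^2+G(u)+\frac{G(u)^2}{2R^2}.$$

Strong convexity gives $\|u_R-(x-\nabla f(x))\|\le f(x)/R$. This is uniformly small on $X$ for large $R$.

*Step 3: a polytope.* Let $E_+\subset E_R$ be the convex hull of $(0,R)$ and a fine finite net of the compact set $P_{E_R}(X\times\{0\})$. For every point $z$,

$$\|P_{E_+}z-P_{E_R}z\|^2\le d(z,E_+)^2-d(z,E_R)^2.$$

Let $U(x)$ be the first component of $P_{E_+}(x,0)$. For any $\varepsilon>0$, we can therefore choose $R$ and the net so that

$$\|U(x)-(x-\nabla f(x))\|\le\varepsilon\qquad(x\in X). \tag{17}$$

Let $E_-$ be the mirror image of $E_+$ under $s\mapsto-s$. Restrict the variable $x$ to the span of $x^0$ and the first components of the vertices. The sets

$$L_1=E_+\times Z_+,\qquad L_2=E_-\times Z_-$$

are disjoint polyhedra in a finite-dimensional space.

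*Step 4: the condition number.* By symmetry, take $s\ge0$. Then $d((x,s),E_+)^2\ge\max(R-s,0)^2$. Since $G(u)\ge\frac\mu2\|u\|^2$,

$$
\begin{aligned}
d((x,s),E_-)^2&\ge(R+s)^2+\min_u\left\{\|x-u\|^2+\mu\|u\|^2\right\}\\
&\ge(R+s)^2+\tfrac\mu2\|x\|^2.
\end{aligned}
$$

The sum of the two squared distances is at least $2R^2+s^2+\frac\mu2\|x\|^2$, and it equals $2R^2$ at the origin. Together with Step 1, this proves (1) with $x^*=0$.

*Step 5: the iterates.* Start from $(x^0,0,v^0,0)$, which has norm $\sqrt2$. If $\|v^N\|\ge1$, the theorem holds. Otherwise all $\alpha_k\le B$.

By symmetry, the coordinate $s$ stays zero. The first component $\xi^k$ of the iterate obeys

$$\xi^{k+1}=\xi^k+\alpha_k\bigl(U(\xi^k)-\xi^k\bigr).$$

Let $x^k$ be the iterates of Algorithm 2 with the same parameters. Since $U$ is nonexpansive, (17) gives

$$\|\xi^{k+1}-x^{k+1}\|\le(1+2B)\|\xi^k-x^k\|+B\varepsilon.$$

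For $\varepsilon$ small enough, independently of the parameters, $\|\xi^N\|$ is at least $1/\sqrt2$ times the lower bound (2). The theorem follows after adjusting $C$ and $\kappa_0$. ∎

The same argument gives the finite-dimensional form of Theorem 2. Add the quadratic $\frac12\sum_i\lambda_iv_i^2$ to $f$, and restrict $x$ to the span of $x^0$ and a fine finite net of $\nabla f(X)$.

For smooth strongly convex functions, the best exponent obtainable with nonnegative step sizes thus lies between $\frac12+\delta$ and the silver exponent $\log2/\log(1+\sqrt2)$ of [1]. We leave open its value, as well as the cases of consistent systems and of single half spaces.

## APPENDIX

*Proof of Lemma 5.* For $0<\beta<1$, put

$$I(\beta)=\int_0^\infty\Lambda(h)h^{-1-\beta}\,dh.$$

We use the classical formula

$$\int_0^\infty\log(1+hz)\,h^{-1-\beta}\,dh=\frac{\pi z^\beta}{\beta\sin\pi\beta}\qquad(z\notin(-\infty,0]).$$

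Take $z=-1+i\eta$ and $\beta=\frac12$. As $\eta\to0$,

$$\int_0^\infty\frac{\log q(h)}{h^{3/2}}\,dh=2\pi\operatorname{Re}\sqrt{-1+i\eta}=(\pi+o(1))\eta.$$

Since $\psi(h)^{-2}=(1/h-1)^2+\eta^2$, we also have

$$\int_0^\infty\frac{\psi(h)}{h^{3/2}}\,dh=O\bigl(\log(1/\eta)\bigr),\qquad\int_0^\infty\frac{\psi(h)^2}{h^{3/2}}\,dh=\frac{\pi+o(1)}\eta.$$

Thus $I(\frac12)=\pi\eta(1-22\gamma+o(1))$, which is positive for small $\eta$.

Fix such an $\eta$. From here on, constants may depend on it. By dominated convergence, $I(\beta)>0$ for some $\beta=\frac12+\delta$ with $0<\delta<\frac12$.

The function $u\mapsto\exp(-\beta u)\Lambda(\exp u)$ and its derivative are integrable on $\mathbb R$. Its Riemann sums therefore converge to $I(\beta)$ uniformly in the position of the grid. So there are $r>1$ and $c>0$ such that

$$\sum_{i\in\mathbb Z}r^{-\beta i}\Lambda(hr^i)\ge ch^\beta\qquad(h>0). \tag{18}$$

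On $[0,\frac32]$ we have $q\le1$, and so $\Lambda\le0$. On $[\frac32,\infty)$, $q$ increases and $\psi$ decreases, so $\Lambda$ increases, and it tends to infinity. Hence there is $h_*$ with $\Lambda\le0$ on $[0,h_*]$ and $\Lambda\ge0$ on $[h_*,\infty)$.

Put $\lambda_i=r^i/K$. Let $n$ be the largest integer with $\lambda_n\le1$, and let

$$S(\alpha)=\sum_{i=0}^nr^{-\beta i}\Lambda(\alpha\lambda_i).$$

If $\alpha=0$ or $\alpha/K\ge h_*$, then $S(\alpha)\ge0$.

Otherwise apply (18) with $h=\alpha/K$. The terms with $i<0$ are nonpositive. Since $\Lambda(h)\le\log(1+2h)$, the terms with $i>n$ total at most

$$K^{-\beta}\sum_{i>n}\lambda_i^{-\beta}\bigl(\log(1+2\alpha)+\log\lambda_i\bigr)\le CK^{-\beta}\bigl(1+\log(1+2\alpha)\bigr).$$

Consequently

$$S(\alpha)\ge K^{-\beta}\bigl(c\alpha^\beta-C-C\log(1+2\alpha)\bigr)\ge-C_2K^{-\beta}.$$

Take $w_i$ proportional to $r^{-\beta i}$ for $0\le i\le n$. The normalizing sum is at least 1, so the bound is preserved. ∎

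## REFERENCES

1. J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule, *J. ACM* 72 (2025).
2. J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790 (2024).
3. D. Azagra and C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, *J. Math. Anal. Appl.* 446:1167–1182 (2017).
4. J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* 8:141–148 (1988).
5. Y. Censor and T. Elfving, New methods for linear inequalities, *Linear Algebra Appl.* 42:199–211 (1982).
6. Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, arXiv:1802.07529 (2018).
7. G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, *La Ricerca Scientifica*, Ser. II, Anno IX, 1:326–333 (1938).
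8. P. L. Combettes, Inconsistent signal feasibility problems: least-squares solutions in a product space, *IEEE Trans. Signal Process.* 42:2955–2966 (1994).
9. A. R. De Pierro and A. N. Iusem, A simultaneous projections method for linear inequalities, *Linear Algebra Appl.* 64:243–253 (1985).
10. B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).
11. B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.* 34:2588–2608 (2024).
12. J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, preprint (2026).
13. I. Necoara, Yu. Nesterov, and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, *Math. Programming* 175:69–107 (2019).
14. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
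15. Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27:372–376 (1983).
16. A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Programming* 161:307–345 (2017).
17. D. Young, On Richardson's method for solving linear systems with positive definite matrices, *J. Math. and Phys.* 32:243–255 (1953).
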